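# Asymptotic Analysis of the Statistical JKO Scheme in Total Variation without Step Size Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Wang [18] derived limit distributions for the JKO scheme with an estimated potential. Their theorems test the error against smooth functions of time and space, and they tie the time step $\delta$ to the sample size $n$ through $\delta\sqrt n\to0$. We prove that the statistical error of the scheme obeys a central limit theorem in total variation, uniformly on bounded time intervals, with no relation between $\delta$ and $n$. The potential need not be convex or semiconvex, and the initial density need not be smooth or positive. We also expand the deterministic error weakly to first order. This gives the limit around the true density in every regime, and shows that $\delta\sqrt n\to0$ is necessary for a centered limit unless the initial density is stationary. Corresponding results hold for online estimation, including two schemes whose convergence was left open in [18].

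*MSC subject classifications.* Primary 60J60, 62E20; secondary 35A15, 49Q22.

*Keywords.* JKO scheme, Langevin diffusion, linearized Monge–Ampère equation, total variation, stochastic partial differential equation.

## 1. Introduction

Jordan, Kinderlehrer and Otto [10] showed that the density $\rho(t)$ of a Langevin diffusion can be computed by repeatedly minimizing a free energy penalized by the Wasserstein distance. Write $\rho_\delta(t)$ for the output of this JKO scheme with time step $\delta$. When the potential contains an unknown parameter, one runs the scheme with an estimate and obtains a random density $\hat\rho_\delta(t)$. Wu and Wang [18] introduced this statistical JKO scheme and studied its computational and statistical errors jointly.

For an offline estimator based on $n$ observations, their Theorem 4.1 states that $\sqrt n(\hat\rho_\delta-\rho)$, integrated against a smooth compactly supported function of $(t,x)$, converges to the solution of a linearized Fokker–Planck equation when $\delta\sqrt n\to0$. Their Theorem 5.1 treats an online estimator that receives $m$ observations per step. It requires $\delta m\to0$, two lower bounds on $\delta$, a bound on successive differences of the estimated potentials, and a regularity condition on $\rho$ near $t=0$. For sequential observations, and for estimators that use only the current batch, convergence of the scheme was left open [18, Remarks 5.4 and 5.5].

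In this paper we separate the two errors. In the offline case we prove
$$\hat\rho_\delta-\rho_\delta=\dot\rho\,(\hat\theta_n-\theta)+o_P(n^{-1/2})\quad\text{in }L^\infty\big([0,T];L^1(\mathbb R^d)\big),$$
where $\dot\rho$ solves the linearized equation and $\delta$ may tend to zero arbitrarily slowly. The remainder can thus be far smaller than the discretization error, so the result cannot be obtained by comparing each scheme with its continuous limit. We compare the two schemes directly. The main estimate says that their consistency errors differ by at most $C\sqrt\delta$ times the distance between their drifts. A weak first-order expansion of $\rho_\delta-\rho$ then gives the limit of $\hat\rho_\delta-\rho$ for every limiting value of $\delta\sqrt n$. The same estimates apply to the online schemes.

Several earlier ideas enter the analysis. Linearization of the Monge–Ampère equation was used by Loeper [12], and for central limit theorems in [3, 6, 13]. Our Lemma A.1 follows this method and is closest to the treatment of entropic barycenters on a ball by Carlier, Eichinger and Kroshnin [3]. What we add are estimates that survive $1/\delta$ iterations without ellipticity bounds. Stability of a JKO step in its input is known in $L^1$ [9] and, under convexity along generalized geodesics, in the Wasserstein distance [4]. Those results do not identify the response to a change of potential. Schemes with time-dependent potentials are studied in [14]. Halmos and Hanin [7] identified the first-order bias of the JKO scheme as a modification of the energy, under smoothness assumptions. Our bias term formally agrees with theirs, and we prove the weak form that we need for initial data of finite entropy. There we use the familiar passage from an energy identity to strong convergence [1, 16].

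Section 2 reviews the Langevin semigroup and the linearized equation. Section 3 gives deterministic results for the JKO scheme with perturbed potentials. Sections 4 and 5 contain the offline and online limit theorems, and Section 6 concludes. All proofs are in the appendices.

## 2. Reviews on Langevin diffusions and the linearized Fokker–Planck equation

We set the inverse temperature $\beta$ equal to one. The general case follows on replacing $(\Psi,t,\delta)$ by $(\beta\Psi,t/\beta,\delta/\beta)$. The Langevin diffusion
$$dX(t)=-\nabla\Psi(X(t))\,dt+\sqrt2\,dB_t$$
has generator $L=\Delta-\nabla\Psi\cdot\nabla$ and semigroup $P_t$. The adjoint $P_t^*$ is a strongly continuous contraction semigroup on $L^1(\mathbb R^d)$. The density $\rho(t)=P_t^*\rho^0$ is positive for $t>0$ and solves $\partial_t\rho=L^*\rho=\Delta\rho+\operatorname{div}(\rho\nabla\Psi)$.

Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $(f,g)=\int f\cdot g\,dx$. A prime denotes a transpose. The entropy and Fisher information of a density are $H(\mu)=\int\mu\log\mu$ and $I(\mu)=\int|\nabla\mu|^2/\mu$, and $d_W$ is the Wasserstein distance of order two. The Schwartz class $\mathcal S$ has norms $|\xi|_p=\max_{j\le p}\sup_x\langle x\rangle^p|\nabla^j\xi(x)|$.

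Fix a horizon $T$ and an exponent $q\ge0$. Let $\mathbb B$ be the space of continuous vector fields with $\|b\|_{\mathbb B}=\sup_x\langle x\rangle^{-q}|b(x)|<\infty$. The following conditions are assumed throughout.

**(B1)** $\Psi\in C^\infty(\mathbb R^d)$, $|\nabla\Psi|\le K\langle x\rangle$, and each derivative of $\Psi$ has at most polynomial growth.

**(B2)** $H(\rho^0)<\infty$ and $(\rho^0,\langle x\rangle^{2+2q})<\infty$.

**Lemma 2.1.** *For each $j$ there are $p$ and $C$ such that, for $0<t\le T+2$,*
$$|P_t\xi|_j\le C|\xi|_p,\qquad \|P_t^*\operatorname{div}F\|_1\le Ct^{-1/2}\|\langle x\rangle F\|_1. \tag{2.1}$$

The second bound is first obtained for smooth compactly supported $F$. It defines $P_t^*\operatorname{div}F$ whenever $\langle x\rangle F\in L^1$, and this function is continuous in $t>0$ with values in $L^1$.

For an integrable $\mathbb B$-valued function $b$, put
$$\mathcal Vb(t)=\int_0^tP^*_{t-s}\operatorname{div}\big(\rho(s)b(s)\big)\,ds .$$
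This is the mild solution of
$$\partial_tV=\Delta V+\operatorname{div}(V\nabla\Psi)+\operatorname{div}(\rho b),\qquad V(0)=0. \tag{2.2}$$
The drift grows linearly, so the moments of $\rho(t)$ of order $2+2q$ are locally bounded in $t$. Hence (2.1) gives $\mathcal Vb\in L^1((0,T)\times\mathbb R^d)$. If $b$ is also bounded outside each neighborhood of $t=0$, then $\mathcal Vb(t)$ is continuous in $L^1$ for $t>0$.

## 3. The JKO scheme

### 3.1. The plain and perturbed schemes

Let $t_k=k\delta$, $N=\lceil T/\delta\rceil$, $t^+=\delta\lceil t/\delta\rceil$ and $t^-=t^+-\delta$. A sequence $(\Psi_k)_{k\ge1}$ of smooth potentials is *admissible* if
$$|\nabla\Psi_k|\le K\langle x\rangle,\qquad \|\nabla\Psi_k-\nabla\Psi\|_{\mathbb B}\le K .$$
Its JKO iterates are $\mu_0=\rho^0$ and
$$\mu_k=\arg\min_\mu\Big\{\tfrac12d_W^2(\mu,\mu_{k-1})+\delta(\mu,\Psi_k)+\delta H(\mu)\Big\}, \tag{3.1}$$
where the minimum is over probability densities with finite second moment. We always take $\delta\le\delta_0(d,q,K)\le1/2$. The minimizer then exists and is unique; see Appendix A.3.

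Let $S_k$ be the optimal map from $\mu_k$ to $\mu_{k-1}$, and put $D_k(x)=S_k(x)-x$. The Euler–Lagrange equation is
$$\mu_kD_k=\delta(\nabla\mu_k+\mu_k\nabla\Psi_k). \tag{3.2}$$
For $\zeta\in\mathcal S$ it gives
$$(\mu_k-\mu_{k-1},\zeta)=\delta(\mu_k,\Delta\zeta-\nabla\Psi_k\cdot\nabla\zeta)-\mathcal R_k(\zeta), \tag{3.3}$$
with the consistency error
$$\mathcal R_k(\zeta)=\big(\mu_k,\ \zeta\circ S_k-\zeta-\nabla\zeta\cdot D_k\big).$$

The plain scheme uses $\Psi_k=\Psi$. Its iterates are denoted by $\rho_k$, and $\rho_\delta(t)=\rho_{\lceil t/\delta\rceil}$. For a sequence $(\hat\Psi_k)$ that is compared with the plain scheme, we write $\hat\rho_k$ and $\hat\rho_\delta(t)$.

### 3.2. Stability, bias and linearization

**Proposition 3.1.** *Let $(\Psi_k)$ and $(\Psi_k+g_k)$ be admissible, with iterates $\mu_k,\hat\mu_k$ and consistency errors $\mathcal R_k,\hat{\mathcal R}_k$. Put*
$$\varepsilon_{j,l}^2=\delta\sum_{j<k\le l}\|\nabla g_k\|_{\mathbb B}^2,\qquad \varepsilon=\varepsilon_{0,N}.$$
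*For $0\le j\le l\le N$, $\zeta_1,\dots,\zeta_N\in\mathcal S$ and $f\in C_0^\infty(\mathbb R^d)$,*
$$\|\sqrt{\hat\mu_l}-\sqrt{\mu_l}\|_2+\|\langle x\rangle(\hat\mu_l-\mu_l)\|_1\le C\varepsilon_{0,l}, \tag{3.4}$$
$$\delta\sum_{k=1}^N\|\nabla(\hat\mu_k-\mu_k)\|_1\le C\varepsilon, \tag{3.5}$$
$$\sum_{k=1}^N|\hat{\mathcal R}_k(\zeta_k)-\mathcal R_k(\zeta_k)|\le C\sqrt\delta\,\varepsilon\max_k|\zeta_k|_2, \tag{3.6}$$
$$\|\hat\mu_l-\mu_l-f\mu_l\|_1\le\|\hat\mu_j-\mu_j-f\mu_j\|_1+C\big(\varepsilon_{j,l}+\|\nabla f\|_\infty\sqrt{t_l-t_j}+\|f\|_\infty\varepsilon\big). \tag{3.7}$$
*The constant depends only on $d,q,K,T$ and the bounds in (B2).*

**Remark 3.1.** Inequality (3.4) is a discrete counterpart of the bound that Girsanov's formula gives for diffusions. It contains no additive discretization term and no differences $g_{k+1}-g_k$.

From now on, when $(\hat\Psi_k)$ is compared with the plain scheme, $g_k=\hat\Psi_k-\Psi$. Let $v=\nabla\log\rho+\nabla\Psi$, and define a tempered distribution $U(t)$ by
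$$(U(t),\xi)=\frac12\int_0^t\big(\rho(s),\ L^2P_{t-s}\xi-v(s)'\,\nabla^2P_{t-s}\xi\;v(s)\big)\,ds .$$
Thus $U(0)=0$ and $\partial_tU=L^*U+\frac12\partial_t^2\rho-\frac12\sum_{i,j}\partial_i\partial_j(\rho v_iv_j)$ in the sense of distributions.

**Proposition 3.2.** *We have $\int_0^t(\rho,|v|^2)\,ds<\infty$ for every $t$, so $U$ is well defined. Suppose that $(\hat\Psi_k)$ is admissible, $\delta\to0$ and $\varepsilon\to0$. Then $\max_{l\le N}\|\hat\rho_l-\rho(t_l)\|_1\to0$. Moreover, for each $\xi\in\mathcal S$, uniformly in $l\le N$,*
$$(\hat\rho_l-\rho(t_l),\xi)=-\delta\sum_{k=1}^l\big(\hat\rho_k,\nabla g_k\cdot\nabla P_{t_l-t_{k-1}}\xi\big)+\delta(U(t_l),\xi)+o(\delta). \tag{3.8}$$
*The remainder is also bounded by $C\delta|\xi|_p$ for some fixed $p$.*

Online estimation produces normalized perturbations of size $t^{-1/2}$, which are not square integrable. We therefore use, for vector-valued or $\mathbb B$-valued functions, the norm
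$$\|b\|_{\mathbb H}^2=\int_0^{T+1}\frac{\|b(t)\|^2}{(1+|\log t|)^2}\,dt .$$
Up to constants, it dominates the norms of $L^1(0,T+1)$ and of $L^2(t_0,T+1)$ for each $t_0>0$.

**Theorem 3.1.** *Let $\delta\to0$ and $a\to0$ along any sequence, with admissible potentials $(\hat\Psi_k)$. Suppose that $b_\delta(t)=a^{-1}\nabla g_{\lceil t/\delta\rceil}$ satisfies $\|b_\delta-b\|_{\mathbb H}\to0$, where $b$ is bounded in $\mathbb B$ outside each neighborhood of $t=0$. Then $V_\delta=a^{-1}(\hat\rho_\delta-\rho_\delta)$ satisfies, for every $t_0\in(0,T)$,*
$$\int_0^T\|V_\delta(t)-\mathcal Vb(t)\|_1\,dt+\sup_{t_0\le t\le T}\|V_\delta(t)-\mathcal Vb(t)\|_1\longrightarrow0 .$$
*If the $b_\delta$ are uniformly bounded in $\mathbb B$, one may take $t_0=0$.*

## 4. Asymptotic theory of the statistical JKO scheme in the offline case

Let $\Psi=\Psi_\theta$ belong to a family $\{\Psi_\vartheta:\vartheta\in\Theta\}$ satisfying the next condition.

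**(B3)** $\Theta$ is a compact convex subset of a Euclidean space, with $\theta$ in its interior. Each $\Psi_\vartheta$ is smooth and $|\nabla\Psi_\vartheta|\le K\langle x\rangle$. The map $\vartheta\mapsto\nabla\Psi_\vartheta-\nabla\Psi$ is continuously differentiable from $\Theta$ into $\mathbb B$.

After enlarging $K$, every sequence from this family is admissible. Let $\dot b=\nabla_\theta'\nabla_x\Psi_\theta$, and let $\dot\rho=\mathcal V\dot b$ be computed column by column.

Let $\hat\theta_n$ be any estimator with
$$\sqrt n(\hat\theta_n-\theta)\xrightarrow{d}\gamma_\theta\mathbf Z, \tag{4.1}$$
where $\mathbf Z$ is standard normal. This is the property derived in [18, Lemma A.1] for the root of $\sum_{i\le n}\nabla\Psi_\vartheta(X(i\eta))=0$, where $\eta>0$ is the observation spacing. We may assume $\hat\theta_n\in\Theta$, since this has probability tending to one. Write $\hat\rho_\delta^n$ for the scheme with potential $\Psi_{\hat\theta_n}$. With $\nabla\tau=\dot b\gamma_\theta$, the limit found in [18] is
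$$V=\mathcal V(\nabla\tau\,\mathbf Z)=\dot\rho\,\gamma_\theta\mathbf Z .$$
For $\xi\in C_0^\infty(\mathbb R_+\times\mathbb R^d)$, define
$$\mathcal U(\xi)=\int_0^\infty\Big[(U(t),\xi(t))+\tfrac12(\rho(t),L\xi(t))\Big]dt .$$
The second term comes from the piecewise constant interpolation.

**Theorem 4.1.** *Assume (B1)–(B3) and (4.1). Let $n\to\infty$ and $\delta\to0$ in any manner.*

*(a) We have*
$$\sup_{0\le t\le T}\big\|\hat\rho^n_\delta(t)-\rho_\delta(t)-\dot\rho(t)(\hat\theta_n-\theta)\big\|_1=o_P(n^{-1/2}).$$
*In particular, $\sqrt n(\hat\rho_\delta^n-\rho_\delta)\xrightarrow{d}V$ for the norm $\sup_{t\le T}\|\cdot\|_1$.*

*(b) For every $\xi\in\mathcal S$,*
$$\max_{t_k\le T}\big|\big(\hat\rho^n_\delta(t_k)-\rho(t_k)-\dot\rho(t_k)(\hat\theta_n-\theta)-\delta U(t_k),\ \xi\big)\big|=o_P(n^{-1/2})+o(\delta).$$

*(c) Let $\xi\in C_0^\infty(\mathbb R_+\times\mathbb R^d)$. If $\delta\sqrt n\to c\in[0,\infty)$, then*
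$$\sqrt n\iint(\hat\rho_\delta^n-\rho)\xi\,dt\,dx\xrightarrow{d}\iint V\xi\,dt\,dx+c\,\mathcal U(\xi).$$
*If $\delta\sqrt n\to\infty$, then $\delta^{-1}\iint(\hat\rho^n_\delta-\rho)\xi\,dt\,dx\to\mathcal U(\xi)$ in probability.*

*(d) If $\rho^0$ is not stationary, then $\mathcal U\ne0$. In that case the left side of the display in (c) converges in distribution to $\iint V\xi$ for all $\xi$ if and only if $\delta\sqrt n\to0$.*

**Remark 4.1.** The case $c=0$ of (c) is the conclusion of [18, Theorem 4.1] for the JKO scheme. Part (a) describes the statistical error simultaneously for the probabilities of all Borel sets at all times up to $T$. It remains valid when the computational error is much larger than the statistical error. Parts (b)–(d) describe the effect of that computational error.

**Remark 4.2.** By (b), the extrapolation $2\hat\rho^n_{\delta/2}(t_k)-\hat\rho_\delta^n(t_k)$ has no first-order bias. Tested against $\xi\in\mathcal S$, it has the centered limit $V$ around the true density whenever $\delta\sqrt n$ is bounded.

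The bias on the grid need not vanish. For $d=1$, $\Psi=x^2/2$ and $\rho^0=N(x_0,1)$, the iterates are $\rho_k=N(x_0(1+\delta)^{-k},1)$, and $U(t)=-\frac12tx_0e^{-t}\partial_x\rho(t)$.

**Remark 4.3.** Our growth conditions are not all stated in [18]. The proof there chooses a compactly supported solution of $\partial_t\zeta+L\zeta=\xi$. Such a solution does not exist in general, as one sees by taking $\xi\ge0$. We work with $P_t\xi$ instead, and polynomial growth of the higher derivatives in (B1) serves only to keep this function in $\mathcal S$. Condition (B3) is a weighted uniform version of their (A2). The quadratic location and linear tilting families used as examples in [18] have $q=0$. In that case (B2) requires only finite entropy and a finite second moment.

## 5. Asymptotic theory of the statistical JKO scheme in the online case

Now let $\Theta\subset\mathbb R^d$, and suppose that $\pi\propto e^{-\Psi}$ is a probability density. Write $\pi f=\int f\pi$. For an observed trajectory, whose initial law may differ from $\rho^0$, put $J_n(f)=\sum_{i=1}^n[f(X(i\eta))-\pi f]$.

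**(B4)** The functions $\nabla\Psi$ and $\langle x\rangle^q$ are $\pi$-integrable, $\pi\nabla\Psi_\vartheta$ vanishes only at $\vartheta=\theta$, and $A=\pi\dot b$ is invertible.

**(B5)** The sequence $n^{-1}|J_n(f)|^2$ is uniformly integrable for $f=\nabla\Psi$ and for each continuous $f$ bounded by a multiple of $\langle x\rangle^q$. The processes $n^{-1/2}J_{\lceil nt\rceil}(\nabla\Psi)$ converge in distribution, locally uniformly in $t$, to a Brownian motion with covariance $\Sigma$.

Let $\gamma_\theta=(A^{-1}\Sigma(A')^{-1})^{1/2}$ and $\nabla\tau=\dot b\gamma_\theta$. At step $k$ there are $mk$ observations, with empirical measure $\mathbb P_k$. We consider two designs.

- **Independent batches.** Each step supplies $X(\eta),\dots,X(m\eta)$ from an independent copy of the trajectory. Here $m\to\infty$ and $|EJ_m(\nabla\Psi)|=o(\sqrt{m\delta})$.
- **Sequential observations.** Step $k$ uses the first $mk$ observations of one trajectory. Here $m\ge1$ may be fixed or may vary arbitrarily with $\delta$.

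Let $\hat\theta^k$ be a measurable minimizer of $|\mathbb P_k\nabla\Psi_\vartheta|$ over $\Theta$. It solves the estimating equation of [18] whenever that equation has a root in $\Theta$. Let $\hat\rho_\delta^m$ be the scheme with $\hat\Psi_k=\Psi_{\hat\theta^k}$. For a standard Brownian motion $W$, let $V_1=\mathcal V(\nabla\tau\,W(t)/t)$. It solves the stochastic PDE (2.2) with $b=\nabla\tau\,W(t)/t$.

**Theorem 5.1.** *Assume (B1)–(B5), and let $\delta\to0$ in either design.*

*(a) We have $\sqrt{m/\delta}\,(\hat\rho^m_\delta-\rho_\delta)\xrightarrow{d}V_1$ in $L^1((0,T)\times\mathbb R^d)$, and for the norm $\sup_{t_0\le t\le T}\|\cdot\|_1$ for each $t_0\in(0,T)$.*

*(b) Let $\xi\in C_0^\infty(\mathbb R_+\times\mathbb R^d)$. If $\sqrt{\delta m}\to c\in[0,\infty)$, then*
$$\sqrt{m/\delta}\iint(\hat\rho_\delta^m-\rho)\xi\,dt\,dx\xrightarrow{d}\iint V_1\xi\,dt\,dx+c\,\mathcal U(\xi).$$
*If $\delta m\to\infty$, then $\delta^{-1}\iint(\hat\rho^m_\delta-\rho)\xi\,dt\,dx\to\mathcal U(\xi)$ in probability.*

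**Remark 5.1.** Compared with [18, Theorem 5.1], we do not use their increment condition (A6), their regularity condition (A8), or the restrictions $\delta m\to0$ and $\delta m^{1/(2-2\gamma)}>C$. Our condition on $EJ_m$ concerns the bias of the estimator. It follows from their (A7) together with $\delta m^{1+2\alpha}\to\infty$, and it holds automatically for stationary batches. Sequential observations with $m=1$ give the convergence left open in their Remark 5.5.

**Remark 5.2.** Compactness of $\Theta$, identifiability and (B5) are the statistical inputs of the theorem. For a stationary trajectory, (B5) holds if, for some $\kappa>0$, $\pi(|\nabla\Psi|+\langle x\rangle^q)^{2+\kappa}<\infty$ and the strong mixing coefficients satisfy $\sum_i\alpha(i)^{\kappa/(2+\kappa)}<\infty$. Indeed, the normalized variances then converge and the invariance principle holds [8], and together these give uniform integrability. When $q=0$, these conditions follow from (A2)–(A4) of [18] and the ergodicity bound recalled there.

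Finally, suppose that step $k$ uses the estimator computed from the $k$-th independent batch alone. Define $V_2$ by
$$(V_2(t),\xi)=-\int_0^t\Big[\int\rho(s)\,(\nabla P_{t-s}\xi)'\,\nabla\tau\,dx\Big]dW(s).$$
It solves (2.2) with $b=\nabla\tau\,\dot W$.

**Theorem 5.2.** *Assume (B1)–(B5). Let $m\to\infty$ and $\delta\to0$, with*
$$\|E\nabla\Psi_{\hat\theta^1}-\nabla\Psi\|_{\mathbb B}=o\big(\sqrt{\delta/m}+\delta\big).$$
*Then the scheme that uses only the current batch satisfies Theorem 5.1(b) with $V_2$ in place of $V_1$.*

**Remark 5.3.** This answers the question in [18, Remark 5.4], under a bias condition of the same kind as their (A9). The condition is void when the drift estimator is unbiased.

## 6. Conclusion

For offline and cumulative online estimation, the statistical error of the JKO scheme has a Gaussian limit in total variation, whatever the size of the computational error. The computational error adds an explicit deterministic term of order $\delta$. We proved this last expansion, and the result for current batches, against smooth test functions only. Their total variation versions are not established here.

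## Appendix A. Proofs in Sections 2 and 3

### A.1. Proof of Lemma 2.1

Since $|L\langle x\rangle^{-i}|\le C_i\langle x\rangle^{-i}$, Itô's formula and Gronwall's inequality give $P_t\langle x\rangle^{-i}\le C_i\langle x\rangle^{-i}$. By (B1), $L$ acts continuously on $\mathcal S$. Hence each function $L^iP_t\xi=P_tL^i\xi$ decays faster than every power, with bounds given by Schwartz norms of $\xi$.

Apply interior elliptic estimates [5] on a ball around $x$ whose radius is a large negative power of $\langle x\rangle$. After rescaling, any prescribed finite number of derivatives of the drift is uniformly bounded. Therefore $|\nabla^jP_t\xi(x)|$ is bounded by a polynomial in $\langle x\rangle$ times the local suprema of finitely many $|L^iP_t\xi|$. This proves the first bound.

Next, rescale the equation $\partial_tP_t\xi=LP_t\xi$ on the backward parabolic cylinder at $(t,x)$ of radius $\frac12\min(\sqrt t,\langle x\rangle^{-1})$. The rescaled drift is bounded. The interior gradient estimate [11] gives $|\nabla P_t\xi(x)|\le Ct^{-1/2}\langle x\rangle\|\xi\|_\infty$, and the second bound follows by duality. ∎

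### A.2. The scheme on a ball

We first restrict (3.1) to densities on $\Omega=\{|x|<R\}$, with a smooth positive initial density on $\bar\Omega$. Let $\nu$ be the outer normal. We use two known facts.

1. The minimizer is unique, positive and Lipschitz. It is characterized by the property that $u=|x|^2/2+\delta(\log\mu_k+\Psi_k)$ is convex and $\nabla u$ pushes $\mu_k$ to $\mu_{k-1}$ [15, Section 8.3]. This condition is sufficient because the objective is convex in $\mu$.
2. For two strictly positive $C^{j,\alpha}(\bar\Omega)$ densities, with $j\ge0$ and $0<\alpha<1$, the convex transport potential lies in $C^{j+2,\alpha}(\bar\Omega)$ [2, 17].

Alternating these facts shows that $u$ and $\mu_k$ are smooth on $\bar\Omega$. The map $S=\nabla u$ is a diffeomorphism of $\bar\Omega$, the matrix $M=\nabla^2u$ is positive definite, and
$$\mu_k=(\mu_{k-1}\circ S)\det M .$$
In Appendices A.2 and A.3 we omit the step index when it is clear, write $\|\cdot\|$ for the norm of $L^2(\mu_k)$, and put
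$$\mathcal E(\varphi,\psi)=(\mu_k,\nabla\varphi'M^{-1}\nabla\psi),\qquad\mathcal E(\varphi)=\mathcal E(\varphi,\varphi).$$

**Lemma A.1.** *Let the densities $\mu^s_{k-1}$ be positive and smooth in $(s,x)\in[0,1]\times\bar\Omega$, and use the potential $\Psi_k+sg_k$. Then $\mu_k^s$ is smooth in $(s,x)$. At each $s$, the functions $h_k=\partial_s\log\mu_k^s$ satisfy*
$$\big(\mu_k,(h_k-h_{k-1}\circ S)\varphi\big)+\delta\,\mathcal E(h_k+g_k,\varphi)=0\quad\text{for all }\varphi\in C^\infty(\bar\Omega). \tag{A.1}$$

*Proof.* The function $u$ solves
$$\log\det\nabla^2u+\log\mu^s_{k-1}(\nabla u)-\frac{u-|x|^2/2}{\delta}+\Psi_k+sg_k=0\ \text{ in }\Omega,\qquad|\nabla u|^2=R^2\ \text{ on }\partial\Omega .$$
Extend $\log\mu_{k-1}^s$ smoothly beyond its domain. The cofactor matrix of $M$ is divergence free, so the derivative of the first equation in $u$ is
$$\varphi\mapsto\mu_k^{-1}\operatorname{div}(\mu_kM^{-1}\nabla\varphi)-\varphi/\delta .$$
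The derivative of the boundary condition is $2S\cdot\nabla\varphi$. At each boundary point $|S|^2$ is maximal, so $MS$ is a positive multiple of $\nu$. Thus $S\cdot\nabla\varphi$ is a positive multiple of the conormal derivative $\nu'M^{-1}\nabla\varphi$.

The linearized problem has a strictly negative zeroth-order coefficient, so it is an isomorphism between the corresponding Hölder spaces [5, Theorem 6.31 and Schauder regularity]. The implicit function theorem gives a local smooth family of uniformly convex solutions. Their gradients are injective and map the sphere into itself, so they map $\Omega$ onto $\Omega$. By the first fact above, they give the minimizers.

Finally, $\partial_su=\delta(h_k+g_k)$. Differentiating the equation and integrating by parts proves (A.1). ∎

Define
$$\omega_k=d_W(\mu_k,\mu_{k-1})=\|D\|,\qquad\sigma=\operatorname{tr}M-d-\log\det M\ge0,\qquad\kappa_k=(\mu_k,\sigma),$$
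and let $\chi_\ell=\langle x\rangle^4/(\ell+\langle x\rangle^2)$ for $\ell\ge1$.

**Lemma A.2.** *For admissible potentials, $1\le k\le N$ and smooth $g$,*
$$(\mu_k,\langle x\rangle^{2+2q})\le C,\qquad(\mu_k,\chi_\ell)\le C(\mu_0,\chi_\ell), \tag{A.2}$$
$$H(\mu_k)+\omega_k^2/\delta+\kappa_k\le H(\mu_{k-1})+(\mu_k,D\cdot\nabla\Psi_k), \tag{A.3}$$
$$H(\mu_k)\le C,\qquad\sum_{k=1}^N\big[\omega_k^2/\delta+\kappa_k+\delta I(\mu_k)\big]\le C, \tag{A.4}$$
$$(\mu_k,\operatorname{tr}M)\le C,\qquad\|g-g\circ S\|^2+\delta\mathcal E(g\circ S)\le C\delta\|\nabla g\|_{\mathbb B}^2 . \tag{A.5}$$
*The constant depends only on $d,q,K,T$ and upper bounds for $H(\mu_0)$ and $(\mu_0,\langle x\rangle^{2+2q})$.*

*Proof.* If $F$ is Lipschitz and $F\cdot\nu\le0$ on $\partial\Omega$, then (3.2) and integration by parts give
$$(\mu_k,F\cdot D)\le\delta(\mu_k,F\cdot\nabla\Psi_k-\operatorname{div}F). \tag{A.6}$$
Note that $D\cdot\nu\le0$ on the boundary. We make three choices of $F$.

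First, let $\zeta$ be $\langle x\rangle^{2+2q}$ or $\chi_\ell$. It is convex and radially increasing, and $|\Delta\zeta|+\langle x\rangle|\nabla\zeta|\le C\zeta$ uniformly in $\ell$. Convexity and (A.6) with $F=-\nabla\zeta$ give
$$(\mu_k-\mu_{k-1},\zeta)\le-(\mu_k,\nabla\zeta\cdot D)\le C\delta(\mu_k,\zeta).$$
Iteration proves (A.2), once $\delta_0$ is chosen with $C\delta_0\le1/2$.

Second, take $F=D$. Since $H(\mu_k)-H(\mu_{k-1})=(\mu_k,\log\det M)$, we obtain (A.3). Its last term is at most $\omega_k^2/(2\delta)+C\delta$. Sum over $k$, and use $H(\mu)\ge-C-(\mu,|x|^2)$ and $I(\mu_k)\le2\omega_k^2/\delta^2+C$. This proves (A.4).

Third, let $\Phi(x)=\langle x\rangle^{2q}x$ and $F=\Phi\circ S-\Phi$. On the boundary, $F$ is a positive multiple of $D$. The matrix $\nabla\Phi$ is symmetric, with eigenvalues at least $\langle x\rangle^{2q}$. Hence (A.6) gives
$$\Big(\mu_k,\ |D|^2\!\int_0^1\langle x+rD\rangle^{2q}dr+\delta\langle S\rangle^{2q}\operatorname{tr}M\Big)\le\delta\big(\mu_k,\operatorname{div}\Phi+K\langle x\rangle|F|\big)\le C\delta,$$
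where the last step uses (A.2) at $k$ and $k-1$. Now (A.5) follows from
$$|g-g\circ S|^2\le\|\nabla g\|_{\mathbb B}^2|D|^2\int_0^1\langle x+rD\rangle^{2q}dr,\qquad\mathcal E(g\circ S)=\big(\mu_k,\nabla g(S)'M\nabla g(S)\big).\qquad∎$$

Since $(\rho^0,\chi_\ell)\to0$ as $\ell\to\infty$, the second bound in (A.2) will provide uniform integrability of second moments.

### A.3. Proof of Proposition 3.1

In Steps 1–3 we work on the ball, with constants independent of $R$. Let $\mu_k^s$ be the iterates for $(\Psi_k+sg_k)$. These potentials are admissible, so Lemma A.2 holds uniformly in $s\in[0,1]$.

*Step 1: the energy estimate.* Put $w_k=h_k+g_k$ and $z_k=w_k-g_k\circ S$. We subtract $g_k\circ S$ because its energy is controlled by (A.5), whereas that of $g_k$ would involve $M^{-1}$.

Write $\tilde h=h_{k-1}\circ S$, and test (A.1) with $z_k$. This gives
$$\|h_k\|^2-\|\tilde h\|^2+\|h_k-\tilde h\|^2+2\delta\mathcal E(z_k)=-2\big(\mu_k,(h_k-\tilde h)(g_k-g_k\circ S)\big)-2\delta\mathcal E(g_k\circ S,z_k).$$
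By Young's inequality and (A.5),
$$\|h_k\|^2+\delta\mathcal E(z_k)\le\|\tilde h\|^2+C\delta\|\nabla g_k\|^2_{\mathbb B}. \tag{A.7}$$
Here $\|\tilde h\|$ is the norm of $h_{k-1}$ in $L^2(\mu_{k-1})$, and $h_0=0$. Summing, and using (A.5) again, we get $\|h_l\|\le C\varepsilon_{0,l}$ and
$$\max_k\|z_k\|^2+\sum_{k=1}^N\big[\|h_k-z_k\|^2+\delta\mathcal E(z_k)+\delta\mathcal E(w_k)\big]\le C\varepsilon^2. \tag{A.8}$$

Since $\|\partial_s\sqrt{\mu_l^s}\|_2=\|h_l\|/2$, integration in $s$ bounds the first term of (3.4). Cauchy–Schwarz and (A.2) then bound the second.

Also $|\nabla\varphi|^2\le(\operatorname{tr}M)\nabla\varphi'M^{-1}\nabla\varphi$, so
$$\|\nabla(\mu_kh_k)\|_1\le\|h_k\|I(\mu_k)^{1/2}+C\mathcal E(w_k)^{1/2}+C\|\nabla g_k\|_{\mathbb B}.$$
Multiply by $\delta$, sum, and integrate in $s$. With (A.4) and (A.8), this proves (3.5).

*Step 2: the consistency error.* Let $|\zeta|_2\le1$, and put $r_\zeta=\zeta\circ S-\zeta-\nabla\zeta\cdot D$. Since $\partial_sS=\delta\nabla w$,
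$$\partial_s\mathcal R_k(\zeta)=(\mu_k,h\,r_\zeta)+\delta\big(\mu_k,(\nabla\zeta\circ S-\nabla\zeta)\cdot\nabla w\big). \tag{A.9}$$
Let $\Gamma=D/\langle D\rangle$, so that $|\Gamma|\le\min(1,|D|)\le\sqrt2|\Gamma|$. We claim that
$$|\nabla\zeta\circ S-\nabla\zeta|\le C|\Gamma|,\qquad|r_\zeta|\le C\langle x\rangle^{-1}\,\Gamma\cdot D\le C|D|. \tag{A.10}$$
The first bound is immediate. If $|D|\le\langle x\rangle/2$, the second follows from Taylor's formula, because $\langle y\rangle\ge\langle x\rangle/2$ on the segment from $x$ to $S(x)$. Otherwise $|D|>1/2$ and $|r_\zeta|\le2+|D|/\langle x\rangle\le5|D|/\langle x\rangle$, which again gives the bound.

For $\lambda>0$ we have $\lambda\le2(\lambda-1-\log\lambda)+2$ and $(1-\lambda)_+^2\le2(\lambda-1-\log\lambda)$. Apply these inequalities to the eigenvalues $\lambda_i$ of $M$. The Jacobian of $y\mapsto y/\langle y\rangle$ is symmetric with eigenvalues in $[0,1]$. Therefore
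$$\operatorname{tr}M\le2\sigma+2d,\qquad\operatorname{div}\Gamma\ge-\sum_i(1-\lambda_i)_+\ge-\sqrt{2d\sigma}.$$
The first inequality and Cauchy–Schwarz show that, for every smooth $\varphi$,
$$(\mu_k,|\Gamma||\nabla\varphi|)\le(\mu_k,|\Gamma|^2\operatorname{tr}M)^{1/2}\mathcal E(\varphi)^{1/2}\le C(\kappa_k+\omega_k^2)^{1/2}\mathcal E(\varphi)^{1/2}. \tag{A.11}$$

Now apply (A.6) with $F=|z|\langle x\rangle^{-1}\Gamma$. Using the lower bound on $\operatorname{div}\Gamma$, we obtain
$$\begin{aligned}(\mu_k,|z|\langle x\rangle^{-1}\Gamma\cdot D)&\le C\delta\big(\mu_k,\ |z||\Gamma|+|z|\sqrt\sigma+|\Gamma||\nabla z|\big)\\&\le C\delta(\kappa_k+\omega_k^2)^{1/2}\big(\|z\|+\mathcal E(z)^{1/2}\big).\end{aligned}$$
Write $h=z+(h-z)$ in (A.9). The last display, (A.10) and (A.11) give
$$|\partial_s\mathcal R_k(\zeta)|\le C\delta(\kappa_k+\omega_k^2)^{1/2}\big(\|z_k\|+\mathcal E(z_k)^{1/2}+\mathcal E(w_k)^{1/2}\big)+C\omega_k\|h_k-z_k\|.$$
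By (A.4), $\sum_k\kappa_k\le C$ and $\sum_k\omega_k^2\le C\delta$. Cauchy–Schwarz and (A.8) therefore bound the sum of the right sides by $C\sqrt\delta\,\varepsilon$. Integration in $s$ proves (3.6).

*Step 3: proof of (3.7).* Use a different path. Start at step $j$ from $\mu_j^s=(1-s)\mu_j+s\hat\mu_j$, and continue with the potentials $\Psi_k+sg_k$. Convexity bounds the entropy and moments of $\mu_j^s$, so Lemma A.2 applies to this path.

The functions $e_k=h_k-f$ satisfy
$$\big(\mu_k,(e_k-e_{k-1}\circ S)\varphi\big)+\delta\mathcal E(e_k+g_k+f,\varphi)=\big(\mu_k,(f\circ S-f)\varphi\big).$$
Write $e=e^{(1)}+e^{(2)}$, where $e^{(1)}_j=0$ and $e^{(1)}$ solves (A.1) with $g_k+f$ in place of $g_k$. The computation leading to (A.7) gives
$$\|e_l^{(1)}\|\le C\big(\varepsilon_{j,l}+\|\nabla f\|_\infty\sqrt{t_l-t_j}\big).$$
The other part solves
$$(\mu_k,e_k^{(2)}\varphi)+\delta\mathcal E(e_k^{(2)},\varphi)=\big(\mu_k,(e^{(2)}_{k-1}\circ S+f\circ S-f)\varphi\big).$$
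Test with smooth nondecreasing approximations of the sign of $e_k^{(2)}$. The energy term is nonnegative, so
$$(\mu_k,|e^{(2)}_k|)\le(\mu_{k-1},|e_{k-1}^{(2)}|)+\|\nabla f\|_\infty\omega_k .$$
By (A.4), $\sum_{j<k\le l}\omega_k\le C\sqrt{t_l-t_j}$. Consequently,
$$\|\partial_s\mu_l^s-f\mu_l^s\|_1\le\|\hat\mu_j-\mu_j-f\mu_j^s\|_1+C\big(\varepsilon_{j,l}+\|\nabla f\|_\infty\sqrt{t_l-t_j}\big).$$
The case $f=0$ and (3.4) show that $\|\mu_k^s-\mu_k\|_1\le C\varepsilon$ for $j\le k\le l$. We may thus replace $f\mu_l^s$ and $f\mu_j^s$ by $f\mu_l$ and $f\mu_j$, at a cost of $C\|f\|_\infty\varepsilon$. Integration in $s$ proves (3.7).

*Step 4: passage to $\mathbb R^d$.* Keep $\delta$ fixed and let $R\to\infty$. By truncating, mollifying and mixing with a small uniform component, choose smooth positive densities $\mu_0^R$ on $\bar\Omega$ with
$$\|\langle x\rangle^{2+2q}(\mu_0^R-\rho^0)\|_1\to0,\qquad H(\mu_0^R)\to H(\rho^0).$$
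By (A.2), the iterates $\mu_k^R$ are relatively compact for $d_W$. They are also relatively compact in $L^1$, since (A.4) bounds $\|\nabla\mu_k^R\|_{L^1(\Omega)}$.

Suppose that $\mu_{k-1}^R\to\mu_{k-1}$. The potential energy is $d_W$-continuous and the entropy is lower semicontinuous. Any competitor with finite entropy and second moment is approximated, in distance and energy, by its normalized restrictions to the balls. Hence every limit point of $\mu_k^R$ minimizes (3.1). The minimizer is unique by strict convexity. By induction, the iterates on $\mathbb R^d$ exist, and $\mu_k^R\to\mu_k$ in $L^1$ and in $d_W$.

The unique optimal couplings also converge, together with their second moments. Thus (3.2) and the quantities $\omega_k$, $\mathcal R_k(\zeta)$ and $(\mu_k,D_k\cdot\nabla\Psi_k)$ pass to the limit. Inequalities (3.4)–(3.7) follow, using lower semicontinuity for (3.5). In the same way, (A.2), (A.4) and the sum of (A.3) over $k\le l$ hold on $\mathbb R^d$, with the terms $\kappa_k$ dropped. ∎

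### A.4. Proof of Proposition 3.2

Let $\zeta_k=P_{t_l-t_k}\xi$. Apply (3.3) to $\zeta_{k-1}$ and sum by parts. Since $(\rho^0,\zeta_0)=(\rho(t_l),\xi)$,
$$(\hat\rho_l-\rho(t_l),\xi)=-\delta\sum_{k=1}^l(\hat\rho_k,\nabla g_k\cdot\nabla\zeta_{k-1})+\sum_{k=1}^l(\hat\rho_k,\phi_k)-\sum_{k=1}^l\hat{\mathcal R}_k(\zeta_{k-1}). \tag{A.12}$$
Here, by Lemma 2.1 and Taylor's formula in time,
$$\phi_k=\zeta_k-\zeta_{k-1}+\delta L\zeta_{k-1}=\tfrac12\delta^2L^2\zeta_{k-1}+O(\delta^3|\xi|_p)$$
uniformly in $x$, for a fixed $p$. Also $|\hat{\mathcal R}_k(\zeta)|\le C|\zeta|_2\omega_k^2$. By (A.4), the last two sums in (A.12) are $O(\delta|\xi|_p)$. In particular,
$$|(\hat\rho_l-\rho(t_l),\xi)|\le C(\varepsilon+\delta)|\xi|_p. \tag{A.13}$$

For $0<r\le1$, let $Q_rf$ be the convolution of $f$ with a standard mollifier of radius $r$, multiplied by the indicator of $\{|x|\le1/r\}$. These operators are contractions of $L^1$ and converge strongly to the identity as $r\to0$. They satisfy
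$$\|f-Q_rf\|_1\le r\big(\|\langle x\rangle f\|_1+\|\nabla f\|_1\big),\qquad\|Q_rf\|_1\le Cr^{-2p}\sup_{|\xi|_p\le1}|(f,\xi)|. \tag{A.14}$$
Apply the first bound to $\hat\rho_\delta(t)$, using (A.2) and (A.4). Apply the second to $\hat\rho_\delta(t)-\rho(t^+)$, using (A.13). Letting first $\delta\to0$ and then $r\to0$ shows that $\hat\rho_\delta\to\rho$ in $L^1((0,T)\times\mathbb R^d)$.

To prove the statements that are uniform in $l$, it suffices to consider indices with $t_l\to t\in[0,T]$. Extend discrete quantities by zero beyond $t_l$, and limiting quantities by zero beyond $t$. Uniform integrability of second moments and $\varepsilon\to0$ give
$$\sqrt{\hat\rho_\delta}\to\sqrt\rho,\qquad\sqrt{\hat\rho_\delta}\,\nabla\hat\Psi_{\lceil s/\delta\rceil}\to\sqrt\rho\,\nabla\Psi\quad\text{in }L^2(ds\,dx).$$
Put $v_\delta(s)=D_{\lceil s/\delta\rceil}/\delta$. By (3.2),
$$\sqrt{\hat\rho_\delta}\,v_\delta=2\nabla\sqrt{\hat\rho_\delta}+\sqrt{\hat\rho_\delta}\,\nabla\hat\Psi_{\lceil s/\delta\rceil}.$$
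This is bounded in $L^2$ by (A.4), so it converges weakly to $\sqrt\rho\,v$. In particular, $(\rho,|v|^2)$ and $I(\rho)$ are integrable in time. Applied to the plain scheme, this argument gives integrability on every finite interval.

Since $\partial_t\rho=\operatorname{div}(\rho v)$, these integrability properties permit the chain rule for entropy along an absolutely continuous Wasserstein curve [1, Theorem 8.3.1, Section 10.1.2 and Theorem 10.4.6]. It gives $H(\rho(t))-H(\rho^0)=-\int_0^t(\nabla\rho,v)\,ds$, that is,
$$H(\rho(t))+\int_0^t(\rho,|v|^2)\,ds=H(\rho^0)+\int_0^t(\rho,v\cdot\nabla\Psi)\,ds .$$
The sum of (A.3) gives
$$H(\hat\rho_l)+\int_0^{t_l}(\hat\rho_\delta,|v_\delta|^2)\,ds\le H(\rho^0)+\int_0^{t_l}(\hat\rho_\delta,v_\delta\cdot\nabla\hat\Psi_{\lceil s/\delta\rceil})\,ds .$$
The right side converges to the right side of the preceding identity. Each term on the left is lower semicontinuous, where (A.13) supplies the weak convergence of $\hat\rho_l$. Hence both terms converge:
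$$H(\hat\rho_l)\to H(\rho(t)),\qquad\sqrt{\hat\rho_\delta}\,v_\delta\to\sqrt\rho\,v\ \text{ strongly in }L^2 .$$
By Pinsker's inequality,
$$\tfrac18\|\hat\rho_l-\rho(t)\|_1^2\le\tfrac12H(\hat\rho_l)+\tfrac12H(\rho(t))-H\big(\tfrac12(\hat\rho_l+\rho(t))\big).$$
Lower semicontinuity shows that the right side tends to zero. This proves the uniform $L^1$ convergence.

Finally, Taylor's formula gives
$$\delta^{-1}\sum_{k=1}^l\hat{\mathcal R}_k(\zeta_{k-1})=\int_0^{t_l}\!\!\int\hat\rho_\delta\,v_\delta'\Big[\int_0^1(1-r)\nabla^2P_{t_l-s^-}\xi(x+r\delta v_\delta)\,dr\Big]v_\delta\,dx\,ds .$$
We have $\hat\rho_\delta v_\delta v_\delta'\to\rho vv'$ in $L^1$. Since $\rho>0$, along a further subsequence $v_\delta\to v$ almost everywhere on $(0,t)\times\mathbb R^d$. The matrix in brackets is bounded and converges there to $\frac12\nabla^2P_{t-s}\xi$. The display therefore converges to $\frac12\int_0^t(\rho,v'\nabla^2P_{t-s}\xi\,v)\,ds$. Also
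$$\delta^{-1}\sum_{k=1}^l(\hat\rho_k,\phi_k)\to\tfrac12\int_0^t(\rho,L^2P_{t-s}\xi)\,ds .$$
Since $(U(t),\xi)$ is continuous in $t$ and bounded by $C|\xi|_p$, (A.12) proves (3.8) and the bound on its remainder. ∎

### A.5. Proof of Theorem 3.1

Write $V=\mathcal Vb$. The function $b_\delta$ is constant on each time step and bounded in $\mathbb H$, so
$$\varepsilon/a\le C|\log\delta|. \tag{A.15}$$
For each $r>0$, admissibility gives $\varepsilon^2\le K^2r+C_ra^2$. Thus $\varepsilon\to0$, and Proposition 3.2 applies.

*Step 1: the discrete linear response.* Define
$$G_\delta(t)=\int_0^{t^+}P^*_{t^+-s^-}\operatorname{div}\big(\hat\rho_\delta(s)b_\delta(s)\big)\,ds .$$
Proposition 3.2 and the moment bounds give $\sup_{s\le t_N}\|\langle x\rangle^{1+q}(\hat\rho_\delta(s)-\rho(s))\|_1\to0$. Hence
$$\int_0^{t_N}\|\langle x\rangle(\hat\rho_\delta b_\delta-\rho b)\|_1\,ds\to0 .$$
For $s\le t^+$ we have $t^+-s^-\ge|t-s|$. By (2.1), replacing $\hat\rho_\delta b_\delta$ by $\rho b$ changes $G_\delta$ by $o(1)$ in $L^1((0,T)\times\mathbb R^d)$. After this replacement, the integrand converges in $L^1(\mathbb R^d)$ for almost every $(s,t)$, and its norm is at most $C|t-s|^{-1/2}\|b(s)\|_{\mathbb B}$. Dominated convergence gives $G_\delta\to V$ in $L^1((0,T)\times\mathbb R^d)$.

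*Step 2: convergence in time and space.* Subtract (A.12) for the plain scheme from (A.12) for the perturbed scheme, and divide by $a$. The first sum gives $(G_\delta(t),\xi)$. The difference of the second sums is bounded by (3.4), and that of the third sums by (3.6). With (A.15),
$$|(V_\delta(t)-G_\delta(t),\xi)|\le C\sqrt\delta\,|\log\delta|\,|\xi|_p .$$
Now decompose
$$V_\delta-V=(V_\delta-Q_rV_\delta)+Q_r(V_\delta-G_\delta)+Q_r(G_\delta-V)+(Q_rV-V).$$
By (A.14), (3.4) and (3.5), the first two terms have norm at most $C(r+r^{-2p}\sqrt\delta)|\log\delta|$ in $L^1((0,T)\times\mathbb R^d)$. With $r=\delta^{1/(8p)}$, all four terms tend to zero.

*Step 3: uniformity in time.* Let $t_l\to t\in[t_0,T]$, and fix $f\in C_0^\infty(\mathbb R^d)$ and $0<r<t/4$. Apply (3.7) with $af$ in place of $f$ and $j=\lceil s/\delta\rceil$. Divide by $a$ and average over $s\in(t-2r,t-r)$. Step 2, Proposition 3.2 and $\varepsilon\to0$ yield
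$$\begin{aligned}\limsup\|V_\delta(t_l)-f\rho(t)\|_1\le{}&\sup_{t-2r\le s\le t}\|V(s)-f\rho(s)\|_1\\&+C\Big(\int_{t-2r}^t\|b\|_{\mathbb B}^2\,ds\Big)^{1/2}+C\|\nabla f\|_\infty\sqrt r .\end{aligned}$$
Let $r\to0$. By continuity of $V$ and $\rho$,
$$\limsup\|V_\delta(t_l)-V(t)\|_1\le2\|V(t)-f\rho(t)\|_1 .$$
Since $\rho(t)>0$, the functions $f\rho(t)$ are dense in $L^1$. Hence the left side is zero, which proves uniform convergence on $[t_0,T]$.

If the $b_\delta$ are uniformly bounded, then (3.4) and (2.1) give $\|V_\delta(t)\|_1+\|V(t)\|_1\le C\sqrt{t+\delta}$. This covers the interval $[0,t_0]$. ∎

## Appendix B. Proof in Section 4

**Proof of Theorem 4.1.** Let $\rho_\delta^\vartheta$ be the scheme with potential $\Psi_\vartheta$. It is continuous in $\vartheta$ by (3.4), so the random quantities below are measurable. We claim that
$$\frac{\sup_{t\le T}\|\rho_\delta^\vartheta(t)-\rho_\delta(t)-\dot\rho(t)(\vartheta-\theta)\|_1}{|\vartheta-\theta|}\longrightarrow0\quad\text{as }(\vartheta,\delta)\to(\theta,0),\ \vartheta\ne\theta .$$
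Given any such sequence, put $a=|\vartheta-\theta|$ and pass to a subsequence along which $(\vartheta-\theta)/a\to y$. By (B3), $a^{-1}(\nabla\Psi_\vartheta-\nabla\Psi)\to\dot by$ in $\mathbb B$. Theorem 3.1 with $t_0=0$ proves the claim. Part (a) follows from (4.1). Adding (3.8) for the plain scheme gives (b).

For (c), choose $T$ beyond the time support of $\xi$. By Proposition 3.2, $\delta^{-1}(\rho_\delta(t)-\rho(t^+),\xi(t))$ converges boundedly to $(U(t),\xi(t))$. Moreover,
$$\delta^{-1}(\rho(t^+)-\rho(t),\xi(t))=\frac{t^+-t}{\delta}(\rho(t),L\xi(t))+O(\delta),$$
and $(t^+-t)/\delta$ converges weakly to $1/2$. Therefore
$$\iint(\rho_\delta-\rho)\xi\,dt\,dx=\delta\,\mathcal U(\xi)+o(\delta). \tag{B.1}$$
Together with (a), this proves (c).

For (d), suppose that $\mathcal U=0$. For each $\xi\in C_0^\infty(\mathbb R^d)$, the continuous function $(U(t),\xi)+\frac12(\rho(t),L\xi)$ then vanishes. At $t=0$ this gives $(\rho^0,L\xi)=0$, which extends by density to $\mathcal S$. Thus $\frac d{dt}(\rho(t),\xi)=(\rho^0,LP_t\xi)=0$, so $\rho^0$ is stationary.

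If $\mathcal U(\xi)\ne0$ and $\delta\sqrt n\not\to0$, apply (c) along a subsequence on which $\delta\sqrt n$ has a positive, possibly infinite, limit. The normalized error then either has a shifted limit or is not tight. ∎

## Appendix C. Proofs in Section 5

Throughout, $a=\sqrt{\delta/m}$ and $k\le(T+2)/\delta$.

### C.1. Proof of Theorem 5.1

Put $Y_\delta(t)=a^{-1}(\hat\theta^{\lceil t/\delta\rceil}-\theta)$. We first show that $Y_\delta$ converges in distribution in $\mathbb H$ to $Y(t)=\gamma_\theta W(t)/t$.

Let $\Delta_k=\sup_{\vartheta\in\Theta}|(\mathbb P_k-\pi)\nabla_\vartheta'\nabla\Psi_\vartheta|$. By (B3), the functions in this supremum form a compact set for the weighted supremum norm. For any $c_1>0$, take a sufficiently fine finite net and add the function $\langle x\rangle^q$. This gives finitely many functions $f_i$ covered by (B5), and a number $c_2>0$, such that
$$\{\Delta_k>c_1\}\subset\bigcup_i\{|(\mathbb P_k-\pi)f_i|>c_2\}. \tag{C.1}$$
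Each event on the right has probability at most $C/(mk)$. For sequential observations, this is Chebyshev's inequality. For independent batches, it holds for large $m$, since $(\mathbb P_k-\pi)f_i$ has mean $O(m^{-1/2})$ and variance $O(1/(mk))$.

By (B4) and compactness, $|\pi\nabla\Psi_\vartheta|\ge c_0|\vartheta-\theta|$ for some $c_0>0$. On $\{\Delta_k\le c_0/2\}$, the definition of $\hat\theta^k$ gives
$$\tfrac12c_0|\hat\theta^k-\theta|\le|\mathbb P_k(\nabla\Psi_{\hat\theta^k}-\nabla\Psi)|\le2|\mathbb P_k\nabla\Psi|.$$
Using (C.1) with $c_1=c_0/2$, we obtain
$$|\hat\theta^k-\theta|\le C|\mathbb P_k\nabla\Psi|+C\sum_i\mathbf 1\{|(\mathbb P_k-\pi)f_i|>c_2\}. \tag{C.2}$$
In both designs $E|\mathbb P_k\nabla\Psi|^2\le C/(mk)$. For batches, this uses the fact that the squared mean is $o(\delta/m)$. Hence
$$E|Y_\delta(t)|^2\le C/t. \tag{C.3}$$

Fix $t_0>0$. Then $\max_{k\ge t_0/\delta}\Delta_k\to0$ in probability. For batches, sum the probability bounds in (C.1) over $k$; the sum is $O(1/m)$. For one trajectory, apply the ergodic theorem to each $f_i$. It applies because the transition density is positive and the law of $X(\eta)$ is absolutely continuous with respect to $\pi$.

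Next, the process $t^+a^{-1}\mathbb P_{\lceil t/\delta\rceil}\nabla\Psi$ converges in distribution to a Brownian motion with covariance $\Sigma$. For one trajectory, this follows from (B5) with scale $m/\delta$. For batches, it is the partial sum process of the independent variables $\sqrt{\delta/m}\,J_m(\nabla\Psi)$. Their accumulated mean tends to zero. Uniform integrability gives convergence of the covariance and Lindeberg's condition, so the invariance principle for triangular arrays applies.

It follows that $\max_{k\ge t_0/\delta}|\hat\theta^k-\theta|=O_P(a)$. With probability tending to one, all these minimizers are interior points at which the empirical Jacobian is invertible. They are therefore roots, and uniformly in this range,
$$0=\mathbb P_k\nabla\Psi+(A+o_P(1))(\hat\theta^k-\theta).$$
Thus $Y_\delta$ converges in distribution to $Y$ in $L^2(t_0,T+1)$. Since $t^{-1}(1+|\log t|)^{-2}$ is integrable at zero, (C.3) makes the contribution of $(0,t_0)$ to $E\|Y_\delta\|_{\mathbb H}^2$ uniformly small as $t_0\to0$. The same is true for $Y$. This proves convergence in $\mathbb H$.

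By Skorokhod's theorem, we may assume that $Y_\delta\to Y$ almost surely in $\mathbb H$. The function $Y_\delta$ determines the estimators, and by (3.4) the iterates depend continuously on them. Condition (B3) gives
$$\|b_\delta(t)-\dot bY_\delta(t)\|_{\mathbb B}\le|Y_\delta(t)|\,\varpi(a|Y_\delta(t)|),$$
where $\varpi$ is bounded and $\varpi(r)\to0$ as $r\to0$. Vitali's theorem yields $b_\delta\to\dot bY$ in $\mathbb H$. The limit is almost surely bounded outside each neighborhood of zero, so Theorem 3.1 proves (a). Part (b) follows from (B.1), since $\delta/a=\sqrt{\delta m}$. ∎

### C.2. Proof of Theorem 5.2

Denote the independent estimators by $\tilde\theta_k$. Each has the law of $\hat\theta^1$. The argument above with $k=1$ and $m\to\infty$ gives $\sqrt m(\hat\theta^1-\theta)\xrightarrow{d}\gamma_\theta\mathbf Z$. By (C.2) and (B5), $m|\hat\theta^1-\theta|^2$ is uniformly integrable. With $g_k=\Psi_{\tilde\theta_k}-\Psi$, it follows that
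$$E\|\nabla g_k\|_{\mathbb B}^2=O(1/m),\qquad E\|\nabla g_k-\dot b(\tilde\theta_k-\theta)\|^2_{\mathbb B}=o(1/m). \tag{C.4}$$
In particular, $E\varepsilon^2\to0$.

Choose $T$ beyond the time support of $\xi$, and put $\psi_k=\int_{t_{k-1}}^TP_{t^+-t_{k-1}}\xi(t)\,dt$. These deterministic functions are bounded in $\mathcal S$. Integrating (3.8) in time, as in the proof of (B.1), gives
$$\iint(\hat\rho_\delta-\rho)\xi\,dt\,dx=-\delta\sum_{k=1}^N(\hat\rho_k,\nabla g_k\cdot\nabla\psi_k)+\delta\,\mathcal U(\xi)+o_P(\delta). \tag{C.5}$$

Let $\check\rho_k$ be one JKO step from $\hat\rho_{k-1}$ with the true potential. It depends only on the first $k-1$ batches. By (3.4) and Proposition 3.2,
$$\|\hat\rho_k-\check\rho_k\|_1\le C\sqrt\delta\,\|\nabla g_k\|_{\mathbb B},\qquad\max_kE\|\check\rho_k-\rho(t_k)\|_1^2\to0 .$$
We make four successive replacements in the sum in (C.5).

1. Replace $\hat\rho_k$ by $\check\rho_k$. The error is $O_P(\sqrt\delta/m)=o_P(a)$.
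2. Replace $\nabla g_k$ by $\nabla g_k-E\nabla g_k$. The error is $o(a+\delta)$ by assumption.
3. Replace $\check\rho_k$ by $\rho(t_k)$. The error is a sum of martingale differences, with second moment at most $C\delta^2m^{-1}\sum_kE\|\check\rho_k-\rho(t_k)\|_1^2=o(a^2)$.
4. Replace $\nabla g_k-E\nabla g_k$ by $\dot b(\tilde\theta_k-E\tilde\theta_k)$. By independence and (C.4), the error has second moment $o(a^2)$.

After division by $a$, the remaining sum is
$$-\sqrt\delta\sum_{k=1}^N\Big[\int\rho(t_k)(\nabla\psi_k)'\,\dot b\,dx\Big]\sqrt m\,(\tilde\theta_k-E\tilde\theta_k).$$
Its coefficients are bounded and deterministic, and uniform integrability gives Lindeberg's condition. Its variance is a Riemann sum that converges to
$$\int_0^T\Big|\int_s^T\!\!\int\rho(s)\,(\nabla P_{t-s}\xi(t))'\,\nabla\tau\,dx\,dt\Big|^2ds .$$
This is the variance of the centered Gaussian variable $\iint V_2\xi\,dt\,dx$. Substitution in (C.5) proves both limits. ∎
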